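# Tractable vs Intractable: Bayes Optimal Membership Inference in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayes optimal membership attack on a model drawn from a Gibbs posterior is an average over all training sets, and is generally regarded as intractable. We show that it can be computed in polynomial time from loss queries, provided that the data satisfy a Poincaré inequality and the temperature exceeds a threshold independent of the number $n$ of training samples. The model may be non-convex and have any number of parameters. For a bounded loss, $\tilde O(n^{3/2})$ queries and shadow models match a computationally unbounded white-box attacker at every false positive rate. For data with Gaussian latent variables we find the exact threshold, a curvature of the loss with respect to the input, below which the optimal score is NP-hard to approximate. Without an assumption on the data, the problem is NP-hard even at temperatures of order $\log n$.

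## 1. Introduction

Lassila et al. (2025) write of the Bayes optimal membership attack that "*an exact computation is intractable, necessitating approximations*". This has been the working assumption since Sablayrolles et al. (2019) derived that attack for models sampled from a Gibbs posterior. It limits what a privacy audit can establish: when an approximate attack fails, a better one may still succeed. This paper asks whether the assumption is true.

The difficulty lies in the other training records. The optimal attack compares the loss of the target to a threshold that depends on them, so it must average over their distribution *given the released model*. This distribution couples all $n$ records through the partition function of the learner. If the loss has range $B$ and the temperature is $T$, each pair of records can interact with strength of order $(B/T)^2$. Weak-dependence arguments therefore need $T\gtrsim B\sqrt n$, where there is almost no leakage to detect.

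Our attacker never sees the parameters. It uses three *operations*:

*(i)* query the loss of the released model on a record;

*(ii)* draw a fresh record from the data distribution;

*(iii)* train a shadow model on records of its choice, or query the loss of such a model.

Our starting observation is that the interaction between training records is a covariance matrix, hence positive semidefinite, however non-convex the model is. Our contributions are the following:

- We give an attack that computes the optimal white-box score to any relative accuracy with $\tilde O(n^{3/2})$ operations, for isoperimetric data above a constant temperature (Theorem 3). It also samples the whole training set from its posterior, and it yields audits that bound leakage from above as well as from below.
- For Gaussian latent data we locate a sharp computational threshold at $T=\kappa$, where $\kappa$ is an input curvature. Above it the cost is polynomial in every parameter, including $B/T$ (Theorem 4). Below it the problem is NP-hard (Theorem 5a).
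- We show that an assumption on the data is necessary. For discrete i.i.d. data the problem is NP-hard even when $T/B$ is of order $\log n$ (Theorem 5b).

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 proves the inequality behind our attack. Section 5 gives the algorithms, and Section 6 the hardness results.

## 2. Related work

**Optimal membership inference.** Sablayrolles et al. (2019) introduced the model used here, together with the approximations MALT, MAST and MATT. Optimal tests have been derived for particular estimators, such as empirical means (Sankararaman et al., 2009; Azize & Basu, 2024) and linear regression (Tan et al., 2022). Suri et al. (2024) argue that parameters help when SGD departs from the Gibbs assumption. Haghifam et al. (2025) bound from below the reference data that an attack needs. We know of no earlier polynomial-time attack that is provably optimal for a general class of non-convex learners.

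**Shadow models.** Attacks in the line of Shokri et al. (2017), including LiRA (Carlini et al., 2022) and RMIA (Zarifzadeh et al., 2024), train shadow models independently of the released model. The closest work is that of Lassila et al. (2025). They write the optimal score as a posterior average and propose MCMC over memberships, with approximate calibration terms. Ju et al. (2022) run a related chain on confidential data given a private release. Neither work gives a mixing time polynomial in $n$. Our Markov step is the exchange algorithm of Murray et al. (2006), with data and parameters in reversed roles. We anneal in $\sqrt n$ stages, following an idea of Lovász & Vempala (2006).

**Functional inequalities.** Isoperimetric data, and mixtures of such data, are the setting of Bubeck & Sellke (2021). Wang (2024), building on Ledoux (2001) and Guillin et al. (2022), proves a Poincaré inequality for particle systems whose energy is convex in the empirical measure; see also Monmarché (2024). We borrow their integration by parts. Their inequality controls a diffusion in latent space, which operations (i)–(iii) cannot simulate. We extract instead a second-order estimate whose dual controls the resampling of whole records. For smooth strongly log-concave laws, such control is due to Ascolani et al. (2024).

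## 3. Membership inference model

### 3.1. Posterior distribution of parameters

Let $\pi$ be a finite measure on an arbitrary parameter space, and let $\ell$ be a measurable loss with values in $[0,B]$. Training on a list $S$ of records returns a sample from

$$p_S(dt)=\frac{1}{Z(S)}\,e^{-\frac1T\sum_{z'\in S}\ell(t,z')}\,\pi(dt).$$

We write $b=B/T$. In all proofs we rescale the loss so that $T=1$.

### 3.2. Membership inference

Let $z$ be the target. The other records $S=(z_1,\dots,z_n)$ are independent, with $z_i\sim\mathcal D_i$. This covers i.i.d. data, known labels, and records known to the attacker. The released model $\theta$ is drawn from $p_S$ if $z$ is not a member, and from $p_{S+z}$ if it is. Let $P_0$ and $P_1$ be the two resulting laws of $\theta$.

**Definition 1 (Optimal score).** The optimal score is $R(\theta,z)=\frac{dP_1}{dP_0}(\theta)$.

With prior $\lambda$, the posterior odds of membership are $\lambda R/(1-\lambda)$. By the Neyman–Pearson lemma, thresholding $R$ is the best white-box attack at every false positive rate.

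### 3.3. Optimal membership inference

For a bounded function $h$ on records, define

$$\mu_h(dS)\ \propto\ \frac{e^{-\frac1T\sum_i h(z_i)}}{Z(S)}\prod_i\mathcal D_i(dz_i).$$

Write $\mu_\theta$ when $h=\ell(\theta,\cdot)$. By Bayes' rule, $\mu_\theta$ is the law of $S$ given $\theta\sim p_S$.

**Theorem 1.** *Let $\tau_S(z)=-T\log\mathbb E_{t\sim p_S}e^{-\ell(t,z)/T}$. Then*

$$R(\theta,z)=\mathbb E_{S\sim\mu_\theta}\,e^{(\tau_S(z)-\ell(\theta,z))/T}=\mathbb E_{S\sim\mu_\theta}\mathbb E_{t\sim p_{S+z}}\,e^{(\ell(t,z)-\ell(\theta,z))/T}.\tag{1}$$

*Proof.* With respect to $\pi$, the density of $P_0$ is $\mathbb E_S[e^{-\sum_i\ell(\theta,z_i)}/Z(S)]$. That of $P_1$ is $e^{-\ell(\theta,z)}\mathbb E_S[e^{-\sum_i\ell(\theta,z_i)}/Z(S+z)]$. Their ratio is $e^{-\ell(\theta,z)}\mathbb E_{\mu_\theta}[Z(S)/Z(S+z)]$. Finally, $Z(S)/Z(S+z)=e^{\tau_S(z)}=\mathbb E_{p_{S+z}}e^{\ell(t,z)}$. ∎

This is the formula of Sablayrolles et al. (2019), with the conditioning on $\theta$ made explicit as in Lassila et al. (2025). Because of that conditioning, $R$ need not be a function of $\ell(\theta,z)$ alone.

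**An example on the circle.** Let $T=1$ and $\theta=(\omega,s)\in\mathbb S^1\times\{0,1\}$, with a uniform prior. Records $x$ are uniform on $\mathbb S^1$ and have loss $(1-\langle\omega,x\rangle)/4$. The target has loss $a(\omega)+\epsilon s$, where $0<\epsilon<1$ and $a(\omega)\in[0,1]$ is the normalized angle between $\omega$ and a fixed direction.

Under $P_0$, $\omega$ and $s$ are uniform and independent. Membership raises the probability of $s=0$ by $\Delta=\frac12\tanh(\epsilon/2)$. It changes the law of $\omega$ by $o(1)$ as $n\to\infty$, because $p_S$ concentrates $\omega$ around the direction of $\sum_ix_i$.

The optimal advantage is therefore at least $\Delta$, whereas the two laws of $\ell(\theta,z)$ are at total variation distance $\epsilon\Delta+o(1)$. Every attack that reads only the target's loss, including MAST, loses an arbitrarily large factor. This example satisfies condition (L) below.

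## 4. Posterior distribution of the training set

### 4.1. Assumptions

We assume that $\mathcal D_i$ is the law of $G_i(\xi)$, where $\xi\sim\rho_i$ is a latent vector in $\mathbb R^d$. Each $\rho_i$ satisfies the Poincaré inequality

$$\operatorname{Var}_{\rho_i}g\le\mathbb E_{\rho_i}|\nabla g|^2$$

for smooth bounded $g$ with bounded gradient. The functions $\ell_i(t,\xi)=\ell(t,G_i(\xi))$ are $L$-Lipschitz in $\xi$, for some finite $L$. We require **one** of the following conditions.

**(L) Small slope.** $T>2L$.

**(V) Reproducible slope.** $T>ve^{b}$, where $\operatorname{Var}_{t\sim p_S}\big(\ell_i(t,\xi)-\ell_i(t,\xi')\big)\le v^2|\xi-\xi'|^2$ for all $i,\xi,\xi'$ and all lists $S$ of $n$ records.

**(C) Small curvature.** Each $\rho_i$ is standard Gaussian and $T>\kappa$, where every difference $\ell_i(t,\cdot)-\ell_i(t',\cdot)$ has a $\kappa$-Lipschitz gradient.

In the three cases we set, respectively,

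$$A=\frac{(1-L/T)^2}{1-2L/T},\qquad A=\frac1{1-v^2e^{2b}/T^2},\qquad A=1+\frac{b}{1-\kappa/T}.$$

Conditions (L) and (C) require no convexity or smoothness in the parameters. Condition (V) holds at *any* fixed temperature once $v$ is small. For instance, $v=O(n^{-1/2})$ if every $p_S$ has Poincaré constant $O(1/n)$ and $\nabla_t\nabla_\xi\ell_i$ has bounded operator norm.

### 4.2. An Efron–Stein inequality

Let $\mathbb E_i$ denote conditional expectation given all records except the $i$-th.

**Theorem 2.** *Assume (L), (V) or (C). Let $h$ be a convex combination of functions $\ell(t,\cdot)$. For every $f\in L^2(\mu_h)$,*

$$\operatorname{Var}_{\mu_h}f\ \le\ A\sum_{i=1}^n\mathbb E_{\mu_h}(f-\mathbb E_if)^2.\tag{2}$$

*Proof.* We work with the latent variables. By Appendix A.1, we may assume that the $\rho_i$ have smooth positive densities, and that the $\ell_i(t,\cdot)$ are smooth with derivatives bounded uniformly in $t$. Write $\mu=e^{-U}d\xi$, where

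$$U(\xi)=\sum_i\big[h(G_i(\xi_i))-\log\rho_i(\xi_i)\big]+\log Z+\text{const}.$$

Let $\Gamma_{ij}=\operatorname{Cov}_{t\sim p_S}\big(\nabla\ell_i(t,\xi_i),\nabla\ell_j(t,\xi_j)\big)$. The block matrix $\Gamma$ is positive semidefinite. Differentiating under the integral gives

$$\nabla_i\log Z=-\mathbb E_{p_S}\nabla\ell_i,\qquad \nabla_i\nabla_j\log Z=\Gamma_{ij}-\mathbf 1_{i=j}\,\mathbb E_{p_S}\nabla^2\ell_i.\tag{3}$$

*Step 1: distinct records.* Let $\mathcal L_i=\Delta_i-\nabla_iU\cdot\nabla_i$ and $\mathcal L=\sum_i\mathcal L_i$. Norms and inner products are those of $L^2(\mu)$. For $u\in C_c^\infty$ and all $i,j$, two integrations by parts give

$$\langle\mathcal L_iu,\mathcal L_ju\rangle=\mathbb E\,\|\nabla_i\nabla_ju\|_{\rm HS}^2+\mathbb E\big[\nabla_iu^\top(\nabla_i\nabla_jU)\nabla_ju\big].\tag{4}$$

Set $q_i=\mathbb E[\nabla_iu^\top\Gamma_{ii}\nabla_iu]$. For $i\ne j$ we have $\nabla_i\nabla_jU=\Gamma_{ij}$. Since $\Gamma\succeq0$, the sum of (4) over $i\neq j$ is at least $-\sum_iq_i$. Hence

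$$\|\mathcal Lu\|^2\ \ge\ \sum_i\big(\|\mathcal L_iu\|^2-q_i\big).\tag{5}$$

*Step 2: one record.* We claim that

$$q_i\le(1-1/A)\,\|\mathcal L_iu\|^2.\tag{6}$$

Given the other coordinates, $\xi_i$ has law $\nu\propto e^{-W}\rho_i$, where $|\nabla W|\le2L$ and $W$ has oscillation at most $2b$. Suppose that $\nu$ has Poincaré constant $C$. For $g\in C_c^\infty(\mathbb R^d)$,

$$\mathbb E_\nu|\nabla g|^2=-\mathbb E_\nu[(g-\mathbb E_\nu g)\mathcal L_ig]\le\big(C\,\mathbb E_\nu|\nabla g|^2\big)^{1/2}\big(\mathbb E_\nu(\mathcal L_ig)^2\big)^{1/2}.$$

Thus $\mathbb E|\nabla_iu|^2\le C\|\mathcal L_iu\|^2$.

Under (V), comparing the densities of $\nu$ and $\rho_i$ gives $C\le e^{2b}$. Also $\Gamma_{ii}\preceq v^2I$, which proves (6).

Under (L), choose a constant $c$ such that $(g-c)e^{-W/2}$ has mean zero under $\rho_i$. The Poincaré inequality for $\rho_i$ gives

$$\|g-c\|_{L^2(\nu)}\le\|\nabla g\|_{L^2(\nu)}+L\,\|g-c\|_{L^2(\nu)}.$$

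So $C\le(1-L)^{-2}$. Also $\Gamma_{ii}\preceq L^2I$, which proves (6).

Under (C), let $g=\ell_i(t,\cdot)-\ell_i(t',\cdot)$. Its gradient is $1$-Lipschitz, so

$$|\nabla g(\xi)|^2\le g(\xi+\nabla g(\xi))-g(\xi-\nabla g(\xi))\le2b.\tag{7}$$

Writing a variance with two independent copies of $t$ gives $\Gamma_{ii}\preceq bI$. By (3),

$$\nabla_i^2U\succeq(1-\kappa)I+\Gamma_{ii}\succeq\Big(1+\frac{1-\kappa}{b}\Big)\Gamma_{ii}.$$

Now (4) with $i=j$ proves (6).

*Step 3: duality.* Together, (5) and (6) give $\sum_i\|\mathcal L_iu\|^2\le A\|\mathcal Lu\|^2$. Since $\mathbb E_i\mathcal L_iu=0$,

$$\langle f,\mathcal Lu\rangle=\sum_i\langle f-\mathbb E_if,\mathcal L_iu\rangle\le\Big(A\sum_i\|f-\mathbb E_if\|^2\Big)^{1/2}\|\mathcal Lu\|.$$

The functions $\mathcal Lu$ are dense among the mean-zero functions of $L^2(\mu)$ (Appendix A.1). Letting $\mathcal Lu\to f-\mathbb Ef$ proves (2). ∎

Independent records satisfy (2) with $A=1$. Observing the model costs only a constant factor, although the norm of the interaction $\Gamma$ can be of order $n$.

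## 5. Membership inference algorithms

### 5.1. The exchange step

The attacker maintains a guess $S$ of the training set. One *exchange step* for $h$ proceeds as follows.

1. Pick $i$ uniformly, draw $z'\sim\mathcal D_i$, and let $S'$ be $S$ with $z_i$ replaced by $z'$.
2. Train a shadow model $t\sim p_{S'}$.
3. Move to $S'$ with probability $\min(1,r)$, where

$$r=\exp\Big(\tfrac1T\big[\ell(t,z')-h(z')\big]-\tfrac1T\big[\ell(t,z_i)-h(z_i)\big]\Big).$$

For $h=\ell(\theta,\cdot)$, each bracket is a loss calibrated by one shadow model. The step favors whichever of the two records looks more like a member. We write $\chi$ for the square root of the $\chi^2$ divergence.

**Property 1.** *In the setting of Theorem 2, $j$ exchange steps contract $\chi(\cdot\,\|\,\mu_h)$ by a factor $e^{-j/m}$, where $m=Ane^{4b}$.*

*Proof.* Multiplying the measure $\mu_h(dS)\mathcal D_i(dz')p_{S'}(dt)$ by $r$ gives its image under the swap of $z_i$ and $z'$. Indeed, both measures contain the same factor $1/(Z(S)Z(S'))$. So the kernel $\mathcal K$ of the step is reversible for $\mu_h$.

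We have $r\ge e^{-2b}$, and the conditional law of $z_i$ has density at most $e^{2b}$ with respect to $\mathcal D_i$. Hence

$$\mathcal K=e^{-4b}\,\Pi+(1-e^{-4b})\,\mathcal K',\qquad \Pi=\frac1n\sum_i\mathbb E_i,$$

where $\mathcal K'$ is a Markov kernel preserving $\mu_h$. On mean-zero functions, (2) gives $0\preceq\Pi\preceq1-1/(An)$. So $\mathcal K$ has norm at most $1-1/m$ on these functions. ∎

### 5.2. MAPT: a posterior threshold

Our attack, MAPT (Membership Attack with Posterior Threshold), starts from a shadow model whose training set it knows. It then gradually replaces the losses of that model by those of $\theta$.

1. Draw $S\sim\prod_i\mathcal D_i$ and train $\theta_0\sim p_S$. Let $J=\lceil\sqrt n\rceil$.
2. For $s=1/J,2/J,\dots,1$, run exchange steps for $h_s=(1-s)\ell(\theta_0,\cdot)+s\,\ell(\theta,\cdot)$.
3. Train $t\sim p_{S+z}$ on the final guess and the target.

After $N$ independent repetitions, which produce $t_1,\dots,t_N$, it returns

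$$\boxed{\hat R=\frac1N\sum_{j=1}^Ne^{(\ell(t_j,z)-\ell(\theta,z))/T}.}$$

**Theorem 3.** *Assume (L), (V) or (C), and let $\zeta,\delta,\eta\in(0,1/2)$. The following hold for every $\theta$ and $z$, with constants that depend only on $A$ and $b$.*

*(a) With $O(n^{3/2}\log(n/\zeta))$ operations, steps 1–2 produce a training set whose law is within $\zeta$ of $\mu_\theta$ in total variation.*

*(b) With $O\big(n^{3/2}\delta^{-2}\log(n/\delta)\log(1/\eta)\big)$ operations, $|\hat R-R|\le\delta R$ with probability at least $1-\eta$.*

*Proof.* (a) Condition on $\theta_0$ and write $\mu_s=\mu_{h_s}$. After step 1, $S$ has law exactly $\mu_0$.

The laws $\mu_s$ form an exponential family with statistic $F=\sum_i[\ell(\theta_0,z_i)-\ell(\theta,z_i)]$. Let $\Lambda(s)=\log\mathbb E_{\mu_0}e^{sF}$. Theorem 2 gives $\Lambda''(s)=\operatorname{Var}_{\mu_s}F\le Anb^2$ on $[0,1]$. For $1/J\le s\le1-1/J$, it follows that

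$$1+\chi^2(\mu_s\|\mu_{s+1/J})=e^{\Lambda(s-1/J)-2\Lambda(s)+\Lambda(s+1/J)}\le e^{Ab^2}.$$

For the first stage, $|F|\le nb$ gives $\chi^2(\mu_0\|\mu_{1/J})\le e^{2b\sqrt n}$.

Run $\lceil m(b\sqrt n+\log(J/\zeta))\rceil$ steps in the first stage, and $\lceil m(Ab^2/2+\log(J/\zeta))\rceil$ in each later stage. By Property 1, each stage maps $\mu_s$ to within $\zeta/J$ of $\mu_{s+1/J}$ in total variation. Markov kernels contract total variation, so the errors add up to at most $\zeta$.

(b) Each term of $\hat R$ lies in $[y,ye^b]$, where $y=e^{-\ell(\theta,z)}\le R$. Take $\zeta=\delta e^{-b}/2$. By (1) and part (a), the bias is at most $\delta R/2$. Hoeffding's inequality with $N=\lceil2e^{2b}\delta^{-2}\log(2/\eta)\rceil$ completes the proof. ∎

MAPT needs only upper bounds on $A$ and $b$. It never uses the maps $G_i$, and its number of operations depends on neither the dimension of the data nor that of the model. Part (a) also allows the posterior probability of any property of the training set to be estimated, as in attribute inference.

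**Property 2 (Optimality and audits).** *Fix a false positive rate $\alpha$ and take $\eta=\delta\alpha e^{-b}/2$. Thresholding $\hat R$ at that rate achieves at least $1-3\delta$ times the best white-box true positive rate. Moreover, the best white-box advantage $\mathrm{TV}(P_0,P_1)$ can be estimated within $3\delta$, with probability $0.99$, from $O(\delta^{-2})$ runs of MAPT.*

*Proof.* Both $R$ and $\hat R$ are at most $e^b$. Let $\hat\phi$ and $\phi$ be the threshold tests of level $\alpha$ for $\hat R$ and $R$, with ties broken at random. Then $\mathbb E_0[\hat R\hat\phi]\ge\mathbb E_0[\hat R\phi]$, and so

$$(1+\delta)\,\mathbb E_0[R\hat\phi]+e^b\eta\ \ge\ (1-\delta)\,\mathbb E_0[R\phi]-e^b\eta.$$

These two expectations are the true positive rates, and $\mathbb E_0[R\phi]\ge\alpha$. This gives the first claim.

Next, $\mathrm{TV}(P_0,P_1)=\mathbb E_0(1-R)_+$. Replacing $R$ by $\hat R$ changes this by at most $\delta+\eta$. It remains to average $(1-\hat R)_+$ over models trained without $z$. ∎

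### 5.3. Mixtures

**Property 3.** *Let the records be i.i.d. from a mixture of $K$ components with known weights, each of which can be sampled. Suppose that (L), (V) or (C) holds with the same constants for every assignment of records to components. Then the guarantee of Theorem 3(b) is achieved with $(n+1)^{K}\operatorname{poly}(n,1/\delta,\log(1/\eta))$ operations.*

*Proof.* Let $c$ be the vector of component counts, $R_c$ the optimal score given $c$, and $W(c)=\mathbb E[e^{-\sum_i\ell(\theta,z_i)}/Z(S)\mid c]$. Then

$$R=\frac{\sum_c\mathbb P(c)W(c)R_c}{\sum_c\mathbb P(c)W(c)}.$$

Theorem 3 estimates each $R_c$. Let $c'$ arise from $c$ by moving record $i$ to another component. Then $W(c')/W(c)=\mathbb E\,r$, where $S$ follows $\mu_\theta$ given $c$, the record $z'$ comes from the new component, and $t\sim p_{S'}$.

Since $r\in[e^{-2b},e^{2b}]$, Theorem 3(a) lets us estimate this ratio to relative error $\delta/(10n)$ at polynomial cost. Every $c$ is within $n$ moves of a fixed count vector, so multiplying ratios estimates all the weights up to a common factor. A union bound concludes. ∎

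In the game of Sablayrolles et al. (2019), each of the other records is present with probability $\lambda$. This is the case $K=2$, with a dummy record of zero loss as the second component.

### 5.4. Large losses

The constants in Theorem 3 are exponential in $b$. Under (C), a slightly better equipped attacker avoids this cost.

**Theorem 4.** *Assume (C). Suppose that the attacker can also evaluate the $G_i$, and can train with the target given any weight $s\in[0,1]$. Then the guarantee of Theorem 3(b) is achieved at a cost polynomial in $n$, $d$, $b$, $1/(1-\kappa/T)$, $1/\delta$ and $\log(1/\eta)$.*

*Proof.* Replace $\pi$ by $e^{-s\ell(\cdot,z)}\pi$, and call the resulting laws $p_S^s$ and $\mu_\theta^s$. Differentiating the normalizing constant of $\mu^s_\theta$ gives

$$\log R=-\ell(\theta,z)+\int_0^1\mathbb E_{\mu_\theta^s}f_s\,ds,\qquad f_s(S)=\mathbb E_{t\sim p_S^s}\ell(t,z).$$

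The derivative of the integrand in $s$ is a difference of two variances, each at most $b^2$. So $O(1+b^2/\delta)$ values of $s$ suffice. By (7), $f_s$ is $b\sqrt{2nb}$-Lipschitz in $\xi$. It is therefore enough to sample $\mu_\theta^s$ in latent space, to inverse polynomial accuracy in the Wasserstein distance $W_2$.

By (3) and $\Gamma_{ii}\preceq bI$, the potential $U$ of $\mu^s_\theta$ is $a$-strongly convex with an $M$-Lipschitz gradient, for $a=1-\kappa$ and $M=2+nb$. One shadow model $t\sim p^s_S$ gives the unbiased estimate

$$\xi+\nabla\sum_i\big[\ell_i(\theta,\xi_i)-\ell_i(t,\xi_i)\big]$$

of $\nabla U$, with variance at most $V=2nb$ by (7). Finite differences compute it to any prescribed error $e_0$ from $O(nd)$ loss queries.

We now use Theorem 4 of Dalalyan & Karagulyan (2019). With such gradient estimates, $j$ Langevin steps of size $\gamma\le2/(a+M)$, started at $W_2$ distance $w$ from the target law, end at distance at most

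$$(1-a\gamma)^jw+1.65\,\frac Ma\sqrt{\gamma nd}+\frac{e_0}a+\sqrt{\gamma V/a}.$$

Starting from the origin, strong convexity and (7) give $w\le\sqrt{2nb}/a+\sqrt{nd/a}$. Polynomially many steps suffice. ∎

## 6. Hardness of optimal inference

**Theorem 5.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized algorithm estimates $R(\theta,z)$ to relative error $\delta$ in time $\operatorname{poly}(n,1/\delta)$, in either of the following settings.*

*(a) The latent variables are standard Gaussian, and the curvature bound of (C) holds with $\kappa/T$ equal to any fixed number above $1$. The ratios $B/T$ and $L/T$ are constants that depend only on that number.*

*(b) The records are i.i.d. uniform on at most $n$ points, and $T\ge c_0B\log n$ for an absolute constant $c_0>0$.*

*This holds even when the algorithm is given $\theta$ and a description of the learner, and training takes polynomial time.*

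Theorems 4 and 5(a) place the threshold exactly at $T=\kappa$. Taking $\kappa=2T$ shows that (L) and (V) are tight up to absolute factors. Part (b) shows that Property 3 cannot be made polynomial in $K$, since single points satisfy (L).

### 6.1. Encoding a cut

We use the following result of Berman & Karpinski (1999). There is $\alpha_0>0$ such that, given a cubic graph on $k$ vertices and an integer $c$, it is NP-hard to distinguish $\mathrm{maxcut}\le c$ from $\mathrm{maxcut}\ge c+\alpha_0k$. Fix $\beta\ge1$ with $\cosh(2\beta)^{\alpha_0}\ge32$.

**Property 4.** *Let $\nu$ be a symmetric law on $\mathbb R$ such that*

$$\int e^{3\beta||x|-1|}\,d\nu\le2.\tag{8}$$

*Draw $x\in\mathbb R^k$ from the law proportional to $\prod_{\text{edges }ij}\operatorname{sech}(\beta(x_i+x_j))\,\nu^{\otimes k}(dx)$. Then draw independent signs $t_i$ with probabilities proportional to $e^{6\beta t_ix_i}$. With probability at least $1-2^{-k}$, $\mathrm{cut}(t)>\mathrm{maxcut}-\alpha_0k$.*

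*Proof.* The function $H(x)=\sum_{ij}\log\cosh(\beta(x_i+x_j))$ is $3\beta$-Lipschitz for the $\ell_1$ norm. We have

$$|x_i-t_i|\le||x_i|-1|+2(-t_ix_i)_+,\qquad \mathbb P(t_i\mid x_i)\le e^{-6\beta(-t_ix_i)_+}.$$

By (8), the unnormalized weight $\int e^{-H(x)}\mathbb P(t\mid x)\,d\nu^{\otimes k}$ is at most $2^ke^{-H(t)}$.

Let $t^*$ be a maximum cut. Restrict the integral to the orthant of $t^*$, and use symmetry, (8) and Jensen's inequality. This gives

$$\int e^{-H}d\nu^{\otimes k}\ge4^{-k}e^{-H(t^*)}.\tag{9}$$

If $\mathrm{cut}(t)\le\mathrm{maxcut}-\alpha_0k$, then $e^{-H(t)}\le32^{-k}e^{-H(t^*)}$. There are at most $2^k$ such $t$, so their total probability is at most $(16/32)^k$. ∎

### 6.2. Proof of Theorem 5

Both learners have the same form. A parameter is either a special point $\theta^*$ or a vector $t$ of signs, including one sign per vertex and one per edge. Given $S$, the unnormalized posterior weight of $\theta^*$ is at most $1$, and that of $t$ is $\exp(\sum_et_e\varphi_e(S))$. For vertices and edges,

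$$\varphi_i=6\beta x_i,\qquad\varphi_{ij}=\beta(x_i+x_j),$$

where $x=x(S)$ is specified below. Hence $Z(S)$ is within a factor $1+2^{-k}$ of $\prod_e2\cosh\varphi_e$, and training essentially draws independent signs. Adding a constant makes the losses nonnegative without changing $p_S$.

Let $b_0=\min(b,1)$. The target has loss $b_0$ if the vertex signs of $t$ cut more than $c$ edges. Otherwise, and at $\theta^*$, its loss is $0$. If $\mathrm{maxcut}\le c$, then $R(\theta^*,z)=1$.

We will show that the law of $x$ under $\mu_{\theta^*}$ is at most $8$ times a law of the kind in Property 4. Suppose that $\mathrm{maxcut}\ge c+\alpha_0k$, and draw $S\sim\mu_{\theta^*}$ and $t\sim p_S$. The target then has loss $b_0$ with probability $1-O(2^{-k})$. By (1) and Jensen's inequality, for large $k$,

$$R(\theta^*,z)\ge\frac1{\mathbb E\,e^{-\ell(t,z)}}\ge1+\frac{b_0}2.$$

Accuracy $\delta=b_0/6$ thus separates the two cases.

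**(a) Gaussian records.** Fix $1<\kappa'<\min(\kappa,2)$. The function $\psi(s)=s^2/2+\kappa'\cos s$ has exactly two global minima $\pm s_*$, where $s_*\in(0,2)$ solves $s=\kappa'\sin s$.

Take $n=k$ records $z_i=(i,\xi_i)$ with $\xi_i\sim\mathcal N(0,1)$, and the counting prior. For a large constant $Q$, put $x_i=\sin(\xi_i/Q)/\sin s_*$ and

$$\ell(\theta^*,z_i)=\kappa'Q^2\big(1+\cos(\xi_i/Q)\big),\qquad\ell(t,z_i)=-\beta x_i\Big(6t_i+\sum_{j\sim i}t_{ij}\Big).$$

Differences of losses have second derivative at most $\kappa'+O(Q^{-2})\le\kappa$ in absolute value.

Let $\nu$ be the law of $x_i$ when $\xi_i$ has density proportional to $e^{-Q^2\psi(\xi_i/Q)}\operatorname{sech}(6\beta x_i)$. Up to a factor $1+2^{-k}$, the law of $x$ under $\mu_{\theta^*}$ is that of Property 4. The law $\nu$ is symmetric and supported on a fixed bounded interval. As $Q\to\infty$, it converges to the uniform law on $\pm1$. So (8) holds for some $Q$ depending only on $\kappa$.

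**(b) Discrete records.** Put

$$\epsilon=1/\log k,\qquad D=\lceil e^{11/\epsilon}\rceil,\qquad Q=\lceil D/2+9\beta/\epsilon\rceil.$$

The data take $K=k(D+1)+1$ values: a point for each vertex $i$, auxiliary points $(i,l)$ for $1\le l\le D$, and a dummy point. Let $n=KM$, with $M$ chosen below, and let $M+u_a$ be the number of occurrences of point $a$. Set $x_i=u_i/Q$. Give each auxiliary point its own sign, with

$$\varphi_{(i,l)}=\epsilon\Big(u_{(i,l)}+\frac{x_i-1}2\Big).$$

Each $\varphi_e$ is affine in the counts. The linear parts define the loss, and the constant parts define the prior. The loss of one record is at most $\epsilon$ in absolute value, because $(D\epsilon/2+9\beta)/Q\le\epsilon$. So we may take $b=2\epsilon$. The point $\theta^*$ has prior weight $1$ and zero loss.

Let $u\in\mathbb Z^{K-1}$ list the coordinates other than the dummy, and let $P(u)$ be its multinomial probability. Up to a factor $2$, the weight of $u$ under $\mu_{\theta^*}$ is proportional to $P(u)\tilde\mu(u)$, where $\tilde\mu\propto\prod_e\operatorname{sech}\varphi_e$ is a law on $\mathbb Z^{K-1}$.

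Sum out the auxiliary counts. Under $\tilde\mu$, the vector $x$ then has the law of Property 4, with

$$\nu(x)\propto g\Big(\frac{x-1}2\Big)^D\operatorname{sech}(6\beta x)\ \text{ on }\tfrac1Q\mathbb Z,\qquad g(y)=\sum_{j\in\mathbb Z}\operatorname{sech}(\epsilon(j+y)).$$

The function $g$ is even and $1$-periodic, so $\nu$ is symmetric. The oscillation of $g$ is tiny, but the power $D$ turns it into deep wells.

Appendix A.2 proves (8). It also gives $M=k^{O(1)}$ such that $P(u)\le P(0)$ everywhere, and $P(u)\ge P(0)/2$ on a set of $\tilde\mu$-probability at least $1/2$. The law of $u$ under $\mu_{\theta^*}$ is therefore at most $8\tilde\mu$. Finally $n=k^{O(1)}$, so $b=O(1/\log n)$. ∎

## 7. Conclusion

For Gibbs learners on isoperimetric data, above a constant temperature, a polynomial-time black-box attack is as accurate as any white-box attack. Leakage can then be measured, rather than only bounded from below. For Gaussian latent data, this guarantee ends exactly where the input curvature reaches the temperature.

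The results assume that training samples the Gibbs posterior, and the number of shadow models, although polynomial, is large. The hardness results concern a worst-case released model. Hardness for typical models at bounded $B/T$ remains open.

## A. Derivations

### A.1. Smoothing and density

**Smoothing.** Convolve each $\ell_i(t,\cdot)$ with a smooth probability density supported in the ball of radius $\epsilon$. This preserves $B$, $L$ and $\kappa$, and changes each loss by at most $L\epsilon$. The density of $p_S$ changes by a factor of at most $e^{2nL\epsilon}$, so $v$ grows by a factor $1+o(1)$ as $\epsilon\to0$.

Under (L) or (V), also convolve $\rho_i$ with $\mathcal N(0,\epsilon^2I)$. The result has Poincaré constant at most $1+\epsilon^2$.

The proof of Theorem 2 applies to the smoothed law $\mu^\epsilon$, with a constant $A_\epsilon\to A$. For bounded continuous $f$ and $g_i$, where $g_i$ does not depend on $\xi_i$, it gives

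$$\operatorname{Var}_{\mu^\epsilon}f\le A_\epsilon\sum_i\mathbb E_{\mu^\epsilon}(f-g_i)^2.$$

Since $\mu^\epsilon\to\mu$ weakly, this passes to the limit. It then extends to all such $f,g_i\in L^2(\mu)$ by density. Taking $f$ to be a function of the records and $g_i=\mathbb E_if$ gives (2).

**Density.** Suppose that $f\in L^2(\mu)$ is orthogonal to every $\mathcal Lu$. By elliptic regularity, $f$ is smooth and $\mathcal Lf=0$. For $\phi\in C_c^\infty$, integration by parts gives $\mathbb E|\nabla(\phi f)|^2=\mathbb E[f^2|\nabla\phi|^2]$. Take $\phi=1$ on growing balls, with $\|\nabla\phi\|_\infty\to0$. Then $\nabla f=0$, so $f$ is constant.

### A.2. Estimates for discrete records

**Proof of (8).** Poisson summation gives

$$g(y)=\frac\pi\epsilon\sum_{j\in\mathbb Z}\operatorname{sech}(\pi^2j/\epsilon)\cos(2\pi jy).$$

All coefficients are positive, and $g(0)\le2\pi/\epsilon$ for $\epsilon\le1$. Let $q=\operatorname{sech}(\pi^2/\epsilon)$. Then $g(y)/g(0)\le1-q(1-\cos2\pi y)$, and $Dq\ge e^{1/\epsilon}$. We split the integral in (8) into three parts.

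- Points with $||x|-1|\le1/(10\beta)$ contribute at most $e^{0.3}<1.4$.
- There are at most $4Q+1=e^{O(1/\epsilon)}$ other points in $[-2,2]$. Each satisfies $\nu(x)/\nu(1)\le\cosh(6\beta)\exp\big(-e^{1/\epsilon}(1-\cos\frac{\pi}{10\beta})\big)$. Together they contribute $o(1)$ as $k\to\infty$.
- For $x\in(0,2]$ and $j\ge1$, periodicity gives $\nu(x+2j)\le2e^{-12\beta j}\nu(x)$. So points with $|x|>2$ contribute at most $2\sum_{j\ge1}e^{3\beta-6\beta j}<0.2$.

Hence (8) holds for large $k$.

**Choice of $M$.** By (9), the law of $x$ under $\tilde\mu$ has density at most $e^{O(k)}$ with respect to $\nu^{\otimes k}$. With (8), this gives $\mathbb E\,e^{\|x\|_1}\le e^{O(k)}$, and so $\mathbb E\|x\|_1=O(k)$. Given $x$, we have $\mathbb E|u_{(i,l)}|\le|x_i|+O(1/\epsilon)$. By Markov's inequality, $\tilde\mu(\|u\|_1\le Y)\ge1/2$ for an integer $Y=O(kD/\epsilon)$. Take $M=4Y^2$.

Including the dummy point, $\sum_au_a=0$. So, whenever all counts are nonnegative,

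$$\frac{P(u)}{P(0)}=\prod_a\frac{M!\,M^{u_a}}{(M+u_a)!}.$$

Each factor is at most $1$, and it is at least $e^{-u_a^2/M}$ when $|u_a|\le M/2$. If $\|u\|_1\le Y$, then $\sum_au_a^2\le2Y^2$, and therefore $P(u)/P(0)\ge e^{-1/2}\ge1/2$.
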